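# A Short Proof of the Lozano–Borrero Bounds for Combinatorial Problems with Disruptions and Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a model of Lozano and Borrero (2024) in which random disruptions raise the cost coefficients of a binary linear problem. A planner observes some coefficients by probing, replaces the others by their means, and optimizes. Their main theorem bounds, from above and below, the difference in expected actual cost between two nested probing plans. We obtain both bounds at once by subtracting a single quantity from a pair of optimality inequalities. The proof needs no lemma or value function, allows arbitrary tie-breaking, and does not require nested plans. We also give a short derivation of their explicit bounds on the value of information. For independent disruptions and either optimistic or nonanticipative tie-breaking, this derivation halves their bound on the price of not having full information, and the resulting constant is best possible.

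**Keywords:** value of information • probing • optimization under uncertainty • bilevel optimization

## 1. Introduction

This paper concerns the benefit of observing some of the uncertain costs of a combinatorial problem before solving it. In the absence of uncertainty, the problem is

$$\min\Big\{\sum_{i\in\mathcal N}c_ix_i : x\in\mathcal X\Big\},$$

where $\mathcal N=\{1,\dots,N\}$ and $\emptyset\ne\mathcal X\subseteq\{0,1\}^N$. A disruption of component $i$ raises its cost from $c_i$ to $c_i'=c_i+d_i$, where $d_i\ge 0$. By *probing* component $i$, the planner learns which of the two costs applies.

Lozano and Borrero (2024) proposed this model, and their Theorem 1 compares the expected costs of two probing plans. Our purpose is to give a simpler proof of that theorem. We begin with the definitions needed to state it.

### 1.1. Problem Statement

Let $J=(J_i:i\in\mathcal N)$ be a vector of independent Bernoulli variables with means $p_i$, where $J_i=1$ indicates a disruption. Write $\pi^\xi=\Pr[J=\xi]$ for each scenario $\xi\in\Xi=\{0,1\}^N$. The *actual cost* of $x$ in scenario $\xi$ is

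$$C(\xi,x)=\sum_{i\in\mathcal N}(c_i+d_i\xi_i)x_i. \tag{1}$$

A *probing plan* is a set $\mathcal S\subseteq\mathcal N$. A planner who probes $\mathcal S$ works with the *estimated cost*

$$\hat C(\mathcal S,\xi,x)=\sum_{i\in\mathcal S}(c_i+d_i\xi_i)x_i+\sum_{i\in\mathcal N\setminus\mathcal S}(c_i+d_ip_i)x_i. \tag{2}$$

We regard (1) and (2) as linear functions of $x\in\mathbb R^N$.

### 1.2. Mathematical Formulation

For each probing plan and scenario, fix a solution

$$x^{\xi,\mathcal S}\in\arg\min\{\hat C(\mathcal S,\xi,x):x\in\mathcal X\}. \tag{3}$$

The expected actual cost of $\mathcal S$ and the optimal cost for a budget $B\in\{0,\dots,N\}$ are

$$\gamma(\mathcal S)=\sum_{\xi\in\Xi}\pi^\xi C(\xi,x^{\xi,\mathcal S}),\qquad \Gamma_B=\min_{|\mathcal S|\le B}\gamma(\mathcal S). \tag{4}$$

Lozano and Borrero call $\Gamma_0-\Gamma_B$ the *value of information* and $\Gamma_B-\Gamma_N$ the *price of not having full information*.

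When (3) has ties, $\gamma(\mathcal S)$ can depend on the *selection* $\xi\mapsto x^{\xi,\mathcal S}$. The main theorem holds for every selection, but two kinds matter for its consequences.

- A selection is *optimistic* if it minimizes $C(\xi,\cdot)$ among the minimizers in (3). This is the convention of the bilevel model of Lozano and Borrero.
- A selection is *nonanticipative* if it depends only on $(\xi_i:i\in\mathcal S)$. Such a selection always exists: take the lexicographically first minimizer in (3).

If the minimizers are unique, the selection is of both kinds.

### 1.3. Statement of Contribution

Our contributions are the following.

1. We prove Theorem 1 of Lozano and Borrero (2024) directly from (1)–(4), with one subtraction and one summation. The proof covers every selection and every pair of probing plans, nested or not.
2. We deduce the explicit bounds of their Corollary 1 from one mean absolute deviation. Under independence, and for optimistic or nonanticipative selections, we remove the factor of two from their bound on the price of not having full information. An example shows that no smaller constant is valid.

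The proofs do not rely on any external result.

## 2. Literature Review

The only earlier proof of the full theorem that we know is that of Lozano and Borrero (2024, Section 4.1). It introduces the optimal estimated costs $\phi^\xi_{\mathcal S}=\min_{x\in\mathcal X}\hat C(\mathcal S,\xi,x)$ and proceeds in three stages. Their Lemma 1 bounds $\phi^\xi_{\mathcal Q}-\phi^\xi_{\mathcal P}$ for $\mathcal Q\subseteq\mathcal P$ by regrouping sums over $\mathcal Q$, $\mathcal P\setminus\mathcal Q$, and $\mathcal N\setminus\mathcal P$. Their Equations (25)–(26) express $\gamma$ through $\phi$ and a correction term. Their Equation (27) then merges the corrections with the bound from the lemma. The lower bound requires a second pass through the first and third stages. Our proof uses the same two optimality comparisons as their lemma, but it never passes through $\phi$, so all three stages become unnecessary.

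Comparing two optimizers under each other's objectives is a classical device in comparative statics (Samuelson 1947; see Border 2000 for a short account). Subtracting the true objective from one such comparison is likewise a standard way to bound the regret of acting on predicted costs. It appears in Aldridge-Krawciw and Aldridge (2026, proof of Lemma 1), and Zhang et al. (2026, Lemma 8) start from the same comparison. Aldridge (2026, Theorem 3) derives the corresponding two-sided regret bound from an integral identity. In our setting, that bound is the case $\mathcal P=\mathcal N$ of inequality (7) below. We claim no novelty for these devices. Our observation is that they give both Lozano–Borrero bounds immediately, even when neither plan has full information.

Ma et al. (2024) study a more general probing model with nonanticipative decisions, and their Lemma 1 shows that additional observations cannot hurt. This monotonicity cannot replace the lower bound considered here, because it fails for optimistic selections (Remark 2). Finally, Aldridge (2026, Theorem 11) bounds the value of perfect information by the radius of the feasible set times a mean deviation of the costs. Our Corollary 1 uses a coordinatewise estimate of the same kind.

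## 3. Bounds on the Performance of Probing

Section 3.1 proves the main theorem. Section 3.2 converts its upper bound into bounds that involve only the problem data.

### 3.1. Comparing Two Probing Plans

For $\mathcal Q\subseteq\mathcal P$, the following statement is Theorem 1 of Lozano and Borrero (2024), with $d_i=c_i'-c_i$.

**Theorem 1.** *For all $\mathcal P,\mathcal Q\subseteq\mathcal N$ and all selections satisfying (3),*

$$\begin{aligned}
\sum_{\xi\in\Xi}\pi^\xi\sum_{i\in\mathcal N\setminus\mathcal P}d_i(p_i-\xi_i)(x_i^{\xi,\mathcal P}-x_i^{\xi,\mathcal Q})
&\le\gamma(\mathcal Q)-\gamma(\mathcal P)\\
&\le\sum_{\xi\in\Xi}\pi^\xi\sum_{i\in\mathcal N\setminus\mathcal Q}d_i(p_i-\xi_i)(x_i^{\xi,\mathcal P}-x_i^{\xi,\mathcal Q}).
\end{aligned}\tag{5}$$

**Proof.** Fix $\xi$ and put $v=x^{\xi,\mathcal P}-x^{\xi,\mathcal Q}$. Each of the two solutions minimizes its own linear estimated cost over $\mathcal X$, so

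$$\hat C(\mathcal P,\xi,v)\le 0\le\hat C(\mathcal Q,\xi,v). \tag{6}$$

Subtract $C(\xi,v)$ throughout. By (1) and (2), the probed components cancel, leaving

$$\sum_{i\in\mathcal N\setminus\mathcal P}d_i(p_i-\xi_i)v_i\;\le\; C(\xi,x^{\xi,\mathcal Q})-C(\xi,x^{\xi,\mathcal P})\;\le\sum_{i\in\mathcal N\setminus\mathcal Q}d_i(p_i-\xi_i)v_i. \tag{7}$$

Multiply by $\pi^\xi$ and sum over $\xi$. □

Because (7) is only a translate of (6), the proof also identifies the slack in (5). The upper bound is attained exactly when $x^{\xi,\mathcal P}$ also minimizes $\hat C(\mathcal Q,\xi,\cdot)$ in every scenario of positive probability. The same statement with $\mathcal P$ and $\mathcal Q$ exchanged characterizes equality in the lower bound.

### 3.2. Explicit Bounds and Their Tightness

Independence played no role in Theorem 1. It is first used in part (b) of the next result. For $\mathcal Q\subseteq\mathcal N$, define

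$$V(\mathcal Q)=\sum_{i\in\mathcal N\setminus\mathcal Q}d_i\,p_i(1-p_i),$$

and note that $V(\mathcal Q)\le\frac14\sum_{i\in\mathcal N\setminus\mathcal Q}d_i$.

**Corollary 1.** *Let $\mathcal P,\mathcal Q\subseteq\mathcal N$, with independent disruptions as in Section 1.1.*

*(a) For arbitrary selections, $\gamma(\mathcal Q)-\gamma(\mathcal P)\le 2V(\mathcal Q)$.*

*(b) If the selection for $\mathcal Q$ is nonanticipative or optimistic, then $\gamma(\mathcal Q)-\gamma(\mathcal P)\le V(\mathcal Q)$.*

**Proof.** We may assume $\mathcal P\ne\mathcal Q$. The upper bound in (5) reads

$$\gamma(\mathcal Q)-\gamma(\mathcal P)\le\sum_{i\in\mathcal N\setminus\mathcal Q}d_i\,\mathbb E\big[(p_i-J_i)(x_i^{J,\mathcal P}-x_i^{J,\mathcal Q})\big]. \tag{8}$$

Since $\mathbb E|p_i-J_i|=2p_i(1-p_i)$ and $|x_i^{J,\mathcal P}-x_i^{J,\mathcal Q}|\le1$, part (a) follows.

Suppose the selection for $\mathcal Q$ is nonanticipative. For $i\notin\mathcal Q$, the variable $x_i^{J,\mathcal Q}$ is then independent of $p_i-J_i$, which has mean zero. Replacing $x_i^{J,\mathcal Q}$ by $\frac12$ therefore leaves the right-hand side of (8) unchanged. As $|x_i^{J,\mathcal P}-\frac12|=\frac12$, the estimate in part (a) is halved.

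Finally, an optimistic selection for $\mathcal Q$ gives a value of $\gamma(\mathcal Q)$ no larger than the lexicographic selection does, and the latter is nonanticipative. □

Part (a) contains inequalities (28) and (30) of Lozano and Borrero (2024). Part (b) with $\mathcal Q=\emptyset$ gives their (29) and (31). Their proof of those two inequalities takes $x^{\xi,\emptyset}$ to be constant in $\xi$, which is the nonanticipative case.

Suppose now that the selection for every probing plan is optimistic or nonanticipative. Apply part (b) first with $\mathcal Q=\emptyset$ and $\mathcal P$ attaining $\Gamma_B$, and then with any $|\mathcal Q|\le B$ and $\mathcal P$ attaining $\Gamma_N$. Using $\Gamma_B\le\gamma(\mathcal Q)$ in the second case, we obtain

$$\Gamma_0-\Gamma_B\le V(\emptyset),\qquad \Gamma_B-\Gamma_N\le\min_{|\mathcal Q|\le B}V(\mathcal Q). \tag{9}$$

The minimum in (9) is the sum of the $N-B$ smallest numbers $d_ip_i(1-p_i)$, so it is at most $(1-B/N)V(\emptyset)$. The corresponding bound of Lozano and Borrero (2024, Equation (44)) is $2V(\mathcal B)$, where $\mathcal B$ is an optimal probing plan for budget $B$. The bound in (9) is at most half as large and can be computed by sorting, without knowing $\mathcal B$.

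**Remark 1.** Both constants in Corollary 1 are best possible. Take any $d_i>0$ and $p_i\in(0,1)$, let $\mathcal X=\{0,1\}^N$, and set $c_i=\epsilon-d_ip_i$ with $0<\epsilon<\min_j d_jp_j$. An unprobed component has estimated cost $\epsilon$ and is never chosen. A probed component is chosen exactly when it is not disrupted, because $c_i<0<c_i'$. All minimizers are unique, and

$$\gamma(\mathcal Q)-\gamma(\mathcal N)=\sum_{i\in\mathcal N\setminus\mathcal Q}(1-p_i)(d_ip_i-\epsilon)\longrightarrow V(\mathcal Q)\qquad\text{as }\epsilon\downarrow0.$$

Thus part (b) is sharp for every $\mathcal Q$. Since $\Gamma_N=\gamma(\mathcal N)$, minimizing over $|\mathcal Q|\le B$ shows that the second bound in (9) is sharp for every $B$.

At $\epsilon=0$, every unprobed component has estimated cost zero, so (3) permits $x_i^{\xi,\mathcal Q}=\xi_i$ for $i\notin\mathcal Q$. Each such component contributes $d_ip_i(1-p_i)$ to $\gamma(\mathcal Q)$ and $-d_ip_i(1-p_i)$ to $\gamma(\mathcal N)$. Hence $\gamma(\mathcal Q)-\gamma(\mathcal N)=2V(\mathcal Q)$. Part (a) is therefore attained, and part (b) needs a condition on ties even when $\mathcal Q=\emptyset$.

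**Remark 2.** If $\mathcal Q\subseteq\mathcal P$ and both selections are nonanticipative, then $x^{J,\mathcal P}-x^{J,\mathcal Q}$ is independent of $J_i$ for each $i\notin\mathcal P$. The lower bound in (5) is then zero, which recovers the monotonicity $\gamma(\mathcal P)\le\gamma(\mathcal Q)$.

For optimistic selections, the lower bound cannot in general be replaced by zero. Let $\mathcal X=\{(1,0),(0,1)\}$, $(c_1,c_1')=(1,3)$, $(c_2,c_2')=(0,4)$, and $p_1=p_2=\frac12$. Without probing, both solutions have estimated cost 2. The optimistic selection takes the one that is actually cheaper, so $\gamma(\emptyset)=(0+0+1+3)/4=1$. If component 1 is probed, there are no ties, and that component is chosen exactly when it costs 1. Hence $\gamma(\{1\})=\frac12\cdot1+\frac12\cdot2=\frac32>\gamma(\emptyset)$.

## 4. Conclusions

In each scenario, the Lozano–Borrero bounds are the two optimality inequalities (6), shifted by the difference in actual cost. This observation proves their theorem without an intermediate lemma and without assuming nested plans. For independent disruptions and optimistic or nonanticipative selections, a centering step then gives the best possible constant in the bound on the price of not having full information. By Remark 1, any further improvement of that bound must use more than the increments $d_i$, the probabilities $p_i$, and the budget, such as the nominal costs or the structure of $\mathcal X$.
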